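# Conditional Wasserstein Barycenters without Admissible Deformations: Convergence Rates for Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet regression for multivariate distributions minimizes a sum of squared 2-Wasserstein distances with weights of both signs. Fan and Müller (2021) obtained the squared error rates $n^{-1}$ for global fits and $n^{-4/5}$ for local linear fits when all distributions belong to one family of admissible deformations, on which the Wasserstein metric is flat. We show that flatness is not needed. If the population objective grows quadratically and the optimal maps from the target to the responses are bi-Lipschitz with square integrable Lipschitz constants, the global fit converges at rate $n^{-1}$ in every dimension. The only further regularity required is that the target has a regular density or that the maps are continuously differentiable. The negative weights and the distortion of the maps may be arbitrarily large, and the fit may range over the whole Wasserstein space. Local polynomial fits attain the rate $n^{-2m/(2m+q)}$ for smoothness $m$ and $q$ predictors, also at boundary points. The Lipschitz exponent is sharp: for uniformly bi-Hölder maps of any exponent below one, the global fit is subject to the curse of dimensionality.

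KEY WORDS: Fréchet Regression, Optimal Transport, Signed Barycenter, Extrapolation, Rademacher Complexity, Curse of Dimensionality.

## 1. Introduction

Let $M\subset\mathbb R^d$ be compact and convex with nonempty interior. The space $\mathcal W_2(M)$ of probability measures on $M$ carries the metric
$$W_2^2(\mu,\nu)=\min\{E|Y-Z|^2:\ Y\sim\mu,\ Z\sim\nu\}.$$
If $\nu=T_\#\mu$ for the gradient $T$ of a convex function, then $Z=T(Y)$ is optimal, and such a map exists whenever $\mu$ has a density (Villani, 2008). A barycenter minimizes an average of squared distances (Agueh and Carlier, 2011).

For empirical barycenters, Le Gouic et al. (2023) proved the squared error rate $n^{-1}$ when the potentials from the population barycenter to the data are $\alpha$-strongly convex and $\beta$-smooth with $\beta-\alpha<1$. Carlier, Delalande and Mérigot (2024) obtained the rate $n^{-1/30}$ in $W_2$ under conditions on the data alone. Both results concern positive weights.

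Regression requires negative weights. They occur in global Fréchet regression (Petersen and Müller, 2019), especially for extrapolation, in local linear fits near the boundary, and in local fits of higher degree. The objective is then a difference of convex functions. Existence, uniqueness and duality for such signed barycenters were studied by Tornabene, Veneroni and Savaré (2024), Jacobs and Zhou (2026) and Gallouët, Natale and Todeschi (2026). General statistical results rest on entropy conditions or upper curvature bounds (Petersen and Müller, 2019; Schötz, 2022, 2026). For $d\ge2$, the space $\mathcal W_2(M)$ has neither a finite entropy integral nor an upper curvature bound.

Fan and Müller (2021, Theorems 2 and 3) obtained the rates $n^{-1}$ and $n^{-4/5}$ by working in a family of admissible deformations (Boissard, Le Gouic and Loubes, 2015). Such a family is isometric to a convex subset of a Hilbert space, which already excludes elliptical distributions with general covariance matrices. Later approaches restrict the responses to be Gaussian (Xu and Li, 2025), or change the metric (Chen, Zhou and Müller, 2025; Park and Gaynanova, 2026; Wang et al., 2026). To our knowledge, these rates have not been established for the original estimates in a curved nonparametric model.

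We establish them here, and show that Lipschitz regularity of the optimal maps is the threshold for their validity. The main tool is a uniform law of large numbers, with relative error, for the second order part of $W_2^2$. In place of covering the Wasserstein space, we approximate this second order part by a fixed number of steps of an optimization algorithm. Each step increases the Rademacher complexity by only a polylogarithmic factor.

Section 2 defines the estimates. Their convergence rates are in Section 3 and the counterexample is in Section 4. Proofs are collected in Section 5, followed by a short discussion.

## 2. Global and Local Polynomial Models

Let $(X_i,\nu_i)$, $i=1,\dots,n$, be independent copies of $(X,\nu)\in\mathbb R^q\times\mathcal W_2(M)$, and fix a predictor level $x$. Minimization is over a set $\Omega\subset\mathcal W_2(M)$, for example all measures or all absolutely continuous measures.

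The global target $\mu_G(x)$ minimizes
$$F_G(\rho)=E\{s_G(X,x)W_2^2(\rho,\nu)\},\qquad s_G(X,x)=1+(X-EX)^\top\Sigma^{-1}(x-EX),$$
where $\Sigma=\mathrm{Var}(X)$ is invertible. The conditional barycenter $\mu_0(x)$ minimizes $F_0(\rho)=E\{W_2^2(\rho,\nu)\mid X=x\}$.

Both are estimated through an objective
$$\hat F(\rho)=\frac1n\sum_{i=1}^n\hat s_iW_2^2(\rho,\nu_i).$$
An estimate is any measurable $\hat\mu\in\Omega$ with $\hat F(\hat\mu)\le\inf_\Omega\hat F+1/n$, so that sample minimizers need not exist or be unique.

The global estimate $\hat\mu_G(x)$ uses $\hat s_i=1+(X_i-\bar X)^\top\hat\Sigma^{-1}(x-\bar X)$, with the empirical mean and covariance. For local fits, let $m\ge1$ be an integer and let $\Psi(u)$ be the vector of monomials in $u\in\mathbb R^q$ of degree less than $m$, beginning with $1$. Put $\Psi_i=\Psi((X_i-x)/h)$ and $K_h=h^{-q}K(\cdot/h)$. The estimate $\hat\mu_{L,h}(x)$ uses
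$$\hat s_i=e_1^\top\hat A_h^{-1}\Psi_iK_h(X_i-x),\qquad \hat A_h=\frac1n\sum_{i=1}^nK_h(X_i-x)\Psi_i\Psi_i^\top .$$
The choice $m=2$ gives the local linear estimate of Fan and Müller (2021).

## 3. Convergence of Global and Local Estimates

We write $(F,\mu)$ for $(F_G,\mu_G(x))$ in the global case and for $(F_0,\mu_0(x))$ in the local case. Two conditions take the place of admissibility.

**(QG)** There is $\kappa>0$ with $F(\rho)-F(\mu)\ge\kappa W_2^2(\rho,\mu)$ for all $\rho\in\Omega$.

**(BL)** Almost surely $\nu=(T_\nu)_\#\mu$ with $T_\nu=\nabla\varphi_\nu$, where on $M$ the function $\varphi_\nu$ is $\alpha_\nu$-strongly convex and $T_\nu$ is $\beta_\nu$-Lipschitz. Here $0<\alpha_\nu\le\beta_\nu<\infty$, and all these objects are measurable in $\nu$. In addition, at least one of the following holds.

- (a) $\mu$ is concentrated on a connected open set $D$ with Lipschitz boundary, on which it has a density bounded away from zero and infinity.
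- (b) $\varphi_\nu\in C^2(M)$ almost surely.

Since $M$ is bounded, (QG) is equivalent to the usual separation and curvature conditions with exponent two on the population objective (Petersen and Müller, 2019). Alternative (b) allows any target, and alternative (a) allows discontinuous Hessians and densities.

By **(AD)** we mean the admissibility condition of Fan and Müller (2021), with $\Omega$ equal to the deformation family, as in their proofs. We use only its consequence that $\Omega$ contains the responses and is isometric to a compact convex subset of a Hilbert space.

**Theorem 1 (Parametric rate of global fits).** *Let $E|X|^4<\infty$. Assume (QG), (BL) and $E\{(1+|X|^2)\beta_\nu^2\}<\infty$, or alternatively (AD). Then, for all $d,q\ge1$,*
$$W_2^2(\hat\mu_G(x),\mu_G(x))=O_p(n^{-1}).$$

The case (AD) is Theorem 2 of Fan and Müller (2021), without their requirement that the densities have more than $d/2$ derivatives. The rate cannot be improved, since for translations of a fixed measure the fit is ordinary least squares.

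Local fits require conditions on the design and the kernel.

**(CD)** $X$ takes values in a closed convex set $\mathcal X\ni x$ with nonempty interior. The conditional densities $g_\nu$ of $X$ given $\nu$ are $C^m$ on $\mathcal X$, with derivatives of orders $0,\dots,m$ bounded uniformly in $\nu$. The marginal density $g=Eg_\nu$ satisfies $g(x)>0$.

**(KN)** $K$ is a probability density with $\int\{K(u)(1+|u|^{2m-1})+K^2(u)(1+|u|^{4m-4})\}\,du<\infty$. It has positive integral over the cone $\mathcal C=\bigcup_{h>0}(\mathcal X-x)/h$.

**Theorem 2 (Rate of local polynomial fits).** *Let (CD) and (KN) hold. Assume (QG), (BL) and $E\beta_\nu^2<\infty$, or alternatively (AD). If $h\to0$ and $nh^q\to\infty$, then*
$$W_2^2(\hat\mu_{L,h}(x),\mu_0(x))=O_p\big(h^{2m}+(nh^q)^{-1}\big).$$
*For $h\asymp n^{-1/(2m+q)}$ this is $O_p(n^{-2m/(2m+q)})$.*

This is the rate for real responses. The case (AD) with $m=2$ and $q=1$ corresponds to Theorem 3 of Fan and Müller (2021).

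To verify (QG), write $F(\rho)=E\{\bar s(\nu)W_2^2(\rho,\nu)\}$. Here $\bar s=E\{s_G(X,x)\mid\nu\}$ in the global case and $\bar s=g_\nu(x)/g(x)$ in the local case, so that $E\bar s=1$. The following is a signed form of the variance inequality of Chewi et al. (2020).

**Proposition 1 (Quadratic growth).** *Assume (BL) and $E(|\bar s|\beta_\nu)<\infty$. If $E(\bar sT_\nu)=\mathrm{id}$ on $M$, then*
$$F(\rho)-F(\mu)\ge E(\bar s_+\alpha_\nu-\bar s_-\beta_\nu)\,W_2^2(\rho,\mu).$$
*The identity $E(\bar sT_\nu)=\mathrm{id}$ holds whenever $\mu$ has support $M$ and $\Omega$ consists of all measures, or of all absolutely continuous measures.*

For such $\mu$ and $\Omega$, (QG) can therefore be deleted from Theorem 2, and from Theorem 1 whenever $\bar s\ge0$. Suppose for example that $M$ is smooth and uniformly convex, and that $\mu_0(x)$ and the responses have positive Hölder continuous densities on $M$. Then (BL) holds by Caffarelli (1996), and Theorem 2 needs only (CD), (KN) and $E\beta_\nu^2<\infty$.

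The argument for Proposition 1 could also be applied to the sample objective. It would then involve the raw weights in place of $\bar s$, and would force either the negative weights or the distortions $\beta_\nu/\alpha_\nu$ to be small. Theorems 1 and 2 have no such restriction.

## 4. The Curse of Dimensionality for Hölder Maps

Quadratic growth does not suffice for the parametric rate, even if the population objective is exactly a squared distance and the maps are almost Lipschitz.

**Theorem 3 (Sharpness of the Lipschitz condition).** *Let $\gamma\in(0,1)$ and $b>0$. For every sufficiently large $d$, with $M=[-1,2]^d$ and $\Omega=\mathcal W_2(M)$, there is a law of $(X,\nu)$ with $X\in\{-1,1,2\}$ such that the following hold at $x=5/2$.*

1. *The target $\mu=\mu_G(x)$ is uniform on $[0,1]^d$, and $F_G(\rho)=W_2^2(\rho,\mu)$.*
2. *Condition (BL) holds with both (a) and (b), and $T_\nu$ and $T_\nu^{-1}$ are $\gamma$-Hölder with a nonrandom constant.*
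3. *$\limsup_nP\{W_2^2(\hat\mu_G(x),\mu)\ge n^{-b}\}\ge1/2$.*

The only hypothesis of Theorem 1 that fails is the moment condition on $\beta_\nu$. It thus cannot be replaced by a uniform bi-Hölder bound of any exponent below one. By density, the same example applies to minimization over absolutely continuous measures.

## 5. Proofs and Auxiliary Results

In Sections 5.1–5.3 we rescale so that $\mathrm{diam}(M)\le1$. Throughout,
$$W=W_2(\rho,\mu),\qquad H_\nu(\rho)=W_2^2(\rho,\nu)-W_2^2(\mu,\nu),$$
and the triangle inequality gives $|H_\nu(\rho)|\le2\,\mathrm{diam}(M)W$. Other notation is local to each proof.

### 5.1 Proof of Proposition 1

For $\varphi$ and $T=\nabla\varphi$ as in (BL), with constants $\alpha,\beta$, define $\chi(z)=|z|^2-2\varphi(z)$ and
$$c(y,z)=2\{\varphi(z)-\varphi(y)-T(y)\cdot(z-y)\},\qquad R(\rho)=\min_{Y\sim\mu,\,Z\sim\rho}Ec(Y,Z).$$
The quantity $R$ is a Bregman–Wasserstein divergence (Guo, Hong and Yang, 2017). Expansions like the next one are known; see Manole et al. (2024).

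**Lemma 1.** *For $\nu=T_\#\mu$,*
$$H_\nu(\rho)=\int\chi\,d(\rho-\mu)+R(\rho),\qquad \alpha W^2\le R(\rho)\le\beta W^2.\tag{1}$$
*Moreover, with $e=|y-y'|+|z-z'|$,*
$$\alpha|y-z|^2\le c(y,z)\le\beta|y-z|^2,\qquad |c(y',z')-c(y,z)|\le2\beta e|y-z|+\beta e^2.\tag{2}$$

*Proof.* The first part of (2) is immediate. For the second, both partial gradients of $c$ are bounded by $2\beta|y-z|$, and we integrate along a segment. Every coupling of $\rho$ and $\nu$ can be written as $(Z,T(Y))$ with $Y\sim\mu$, and
$$|z-T(y)|^2-|y-T(y)|^2=\chi(z)-\chi(y)+c(y,z).$$
Taking expectations and minimizing gives (1). ∎

*Proof of Proposition 1.* Normalize all $\chi_\nu$ to vanish at a common point, and put $\bar\chi=E(\bar s\chi_\nu)$. If $E(\bar sT_\nu)=\mathrm{id}$, then $\bar\chi=0$, and the inequality follows by averaging (1).

For the last statement, let $\psi$ be a smooth vector field with compact support in the interior of $M$. For small $|t|$ we have $\rho_t=(\mathrm{id}+t\psi)_\#\mu\in\Omega$, and (1) gives
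$$0\le F(\rho_t)-F(\mu)=t\int\nabla\bar\chi\cdot\psi\,d\mu+O(t^2).$$
Hence $\nabla\bar\chi=0$ holds $\mu$-a.e. in the interior of $M$. By continuity and full support it holds everywhere. ∎

### 5.2 A uniform bound for the remainder

**Lemma 2 (Relative Rademacher bound).** *Let $\mu$ satisfy (a), and let $R_1,\dots,R_n$ correspond to potentials with common constants $\alpha,\beta$. Let $\sigma_i$ be independent uniform signs. For $b\in\mathbb R^n$, $\epsilon,\delta\in(0,1)$ and $L=1+\log(1/\delta)$,*
$$E\sup_{\rho\in\mathcal W_2(M)}\frac{|\sum_i\sigma_ib_iR_i(\rho)|}{W^2+\delta^2}\le C\sqrt\epsilon\,\|b\|_1+C_\epsilon L^{C_\epsilon}\|b\|_2 .$$
*Here and in the proof, $C$ depends only on $M,\mu,\alpha,\beta$, and $C_\epsilon$ may also depend on $\epsilon$.*

The proof uses conditional gradient steps (Frank and Wolfe, 1956; Bach, 2015). Their complexity is bounded layer by layer, as is done for neural networks (Bartlett and Mendelson, 2002).

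*Proof.* In this proof $x$ denotes a point of $D$. Given $\rho$, let $S$ be the optimal map from $\mu$ to $\rho$, and put
$$a(x)=|S(x)-x|+\delta,\qquad\omega=\|a\|_{L^2(\mu)}.$$
Then $W^2\le\omega^2\le2(W^2+\delta^2)$. Steps 1–4 treat a single cost $c$, and we omit the index $i$.

**Step 1: Discretization at all scales.** A *move* is a triple $k=(r_k,y_k,z_k)$. Its scale $r_k$ lies in $\{\delta,2\delta,4\delta,\dots\}\cap(0,6]$, and $y_k$ and $z_k$ belong to fixed maximal $\epsilon r_k$-separated subsets of $D$ and $M$. There are at most $C_\epsilon\delta^{-d}$ moves. Put $c_k=c(y_k,z_k)$. Let $U_k$ be the uniform distribution on $D\cap B(y_k,\epsilon r_k)$, a set of volume at least $(\epsilon r_k)^d/C$.

The moves available at $x$ are
$$\mathcal A(x)=\{k:\ r_k\ge a(x),\ |y_k-x|\le2r_k,\ |z_k-S(x)|\le\epsilon r_k\}.$$
There are at most $C_\epsilon L$ of them, and they satisfy $|y_k-z_k|\le4r_k$. For $x'\in D$, choose measurably a move $k(x,x')\in\mathcal A(x)$ whose scale is the smallest one that is at least $a(x)+|x-x'|$, and such that
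$$|y_k-x'|\le\epsilon r_k,\qquad r_k\le2(a(x)+|x-x'|).\tag{3}$$

A *plan* $\pi$ assigns measurably to each $x$ a probability vector $(\pi_k(x))_k$ on $\mathcal A(x)$. Write
$$[f_k]_\pi=\int\sum_k\pi_k(x)f_k(x)\,d\mu(x),\qquad\mu_\pi=[U_k]_\pi .$$
A plan supplies the mass at $S(x)$ from the distributions $U_k$, so it couples $\mu_\pi$ with $\rho$.

**Step 2: The discrepancy between $\mu_\pi$ and $\mu$.** Fix an open ball $B\supset M$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(B;\mathbb R^d)$. Let $\Gamma(y)=y/(|S^{d-1}||y|^d)$. For bounded $w:B\to\mathbb R^d$ define
$$u_w(y)=\int_B\Gamma(y-\zeta)\cdot w(\zeta)\,d\zeta,\qquad \xi^w_k(x)=\frac{U_ku_w-u_w(x)}{r_k},$$
where $U_ku=\int u\,dU_k$. The bounded vector field $Z_\pi(\zeta)=\int\Gamma(y-\zeta)\,d(\mu_\pi-\mu)(y)$ satisfies
$$\langle Z_\pi,w\rangle=\int u_w\,d(\mu_\pi-\mu)=[r_k\xi^w_k]_\pi.\tag{4}$$
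We record three estimates.

First, $u_w$ is continuous, and $\|\nabla u_w\|_{L^2(\mathbb R^d)}\le\|w\|$ by Plancherel's theorem. Let $g_w$ be the Hardy–Littlewood maximal function of $|\nabla u_w|$, so that $\|g_w\|_{L^2(\mu)}\le C\|w\|$. Summing the Poincaré inequality over dyadic balls shows that the mean of $|u_w-u_w(x')|$ over $B(x',t)$ is at most $Ctg_w(x')$. Taking $t=2\epsilon r_k$ and $t=3r_k$ gives
$$|U_ku_w-u_w(x')|\le C\epsilon r_kg_w(x')\ \text{ if }|y_k-x'|\le\epsilon r_k,\qquad |\xi_k^w(x)|\le C_\epsilon g_w(x)\ \text{ if }k\in\mathcal A(x).\tag{5}$$

Second, Peyre (2018) proved that
$$W_2(\mu,\mu')\le2\sup\Big\{\int f\,d(\mu'-\mu):\ f\in C^1,\ \int|\nabla f|^2d\mu\le1\Big\}.$$
By (a), the Poincaré inequality and Sobolev extension, each such $f$ agrees on $D$, up to a constant, with some $\tilde f\in H^1_0(B)$ with $\|\nabla\tilde f\|\le C$. Since $\tilde f(y)=\int_B\Gamma(y-\zeta)\cdot\nabla\tilde f(\zeta)\,d\zeta$ a.e., we get $\int f\,d(\mu_\pi-\mu)=\langle Z_\pi,\nabla\tilde f\rangle$. Hence
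$$W_2(\mu,\mu_\pi)\le C\|Z_\pi\|.\tag{6}$$

Third, put $\Gamma_k(x,\zeta)=r_k^{-1}\{U_k\Gamma(\cdot-\zeta)-\Gamma(x-\zeta)\}$. For $k\in\mathcal A(x)$ and $\zeta\in B$,
$$|\Gamma_k(x,\zeta)|\le C_\epsilon\bar\Gamma(x-\zeta),\qquad \bar\Gamma(y)=\frac{|y|^{1-d}}{\delta+|y|}1_{\{|y|\le\mathrm{diam}B\}},\qquad\int\bar\Gamma\le CL.\tag{7}$$
If $|x-\zeta|\ge6r_k$, this follows from $|\nabla\Gamma(y)|\le C|y|^{-d}$. Otherwise it follows from $U_k|\Gamma(\cdot-\zeta)|\le C(\epsilon r_k)^{1-d}$ and $\delta+|x-\zeta|\le7r_k$.

**Step 3: A penalized problem.** Define the convex functional
$$J(\pi)=G(\pi)+\frac{\|Z_\pi\|^2}{2\epsilon},\qquad G(\pi)=[c_k+\epsilon r_k^2(1+\pi_k)]_\pi .$$
We claim that
$$\inf J\le R(\rho)+C\epsilon\omega^2,\qquad R(\rho)\le[c_k]_\pi+C\sqrt\epsilon\,J(\pi)\quad\text{for every plan }\pi.\tag{8}$$

For the first inequality, take $Y_0,Y\sim\mu$ such that $(Y,S(Y_0))$ is optimal for $R(\rho)$. By (1) and (2), $E|Y-Y_0|^2\le C\omega^2$. Let $\pi(x)$ be the conditional law of $k=k(Y_0,Y)$ given $Y_0=x$. Then (3) gives $Er_k^2\le C\omega^2$. Since $|Y-S(Y_0)|\le r_k$, (2) gives $G(\pi)\le R(\rho)+C\epsilon\omega^2$. As $Y$ and $Y_0$ have the same law, (4) and (5) yield
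$$\langle Z_\pi,w\rangle=E\{U_ku_w-u_w(Y)\}\le C\epsilon E\{r_kg_w(Y)\}\le C\epsilon\omega\|w\|.$$
Thus $\|Z_\pi\|\le C\epsilon\omega$, which proves the first inequality. The same computation with $Y=Y_0$ shows that the plan $\pi^0$ concentrated on $k(x,x)$ has $J(\pi^0)\le C\omega^2$. This plan does not depend on $c$.

For the second inequality, draw $Y_0\sim\mu$, then $k\sim\pi(Y_0)$, then $Y'\sim U_k$. Let $Y\sim\mu$ be optimally coupled with $Y'\sim\mu_\pi$. The quantity $e=|Y-y_k|+|S(Y_0)-z_k|$ is at most $|Y-Y'|+2\epsilon r_k$, so (6) gives $Ee^2\le C\epsilon J(\pi)$. Also $E|y_k-z_k|^2\le J(\pi)/\alpha$. Now apply (2) and the Cauchy–Schwarz inequality to $R(\rho)\le Ec(Y,S(Y_0))$.

**Step 4: A bounded number of iterations.** For a list $\mathcal A$ of moves and $\xi\in\mathbb R^{\mathcal A}$, consider the minimization over probability vectors $p$ of
$$\sum_{k\in\mathcal A}p_k\{c_k+\epsilon r_k^2(1+p_k)+r_k\xi_k\}.\tag{9}$$
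In the variables $v_k=r_kp_k$, the objective is $\epsilon|v|^2+v\cdot\xi$ plus a fixed linear term. Its minimizer $V^{\mathcal A}(\xi)$ is a projection onto a convex set, and is $(2\epsilon)^{-1}$-Lipschitz in $\xi$.

Let $\mathcal A=\mathcal A(x)$ and $\xi^*=\max_k|\xi_k|$. If $p_k>0$ at the minimizer, the $k$th partial derivative of (9) is at most the one for the move $k(x,x)$. This gives $\epsilon r_k^2\le r_k\xi^*+Ca(x)^2+2a(x)\xi^*$, and therefore
$$p_k>0\quad\Longrightarrow\quad r_k\le C_\epsilon(a(x)+\xi^*).\tag{10}$$

Starting from $\pi^0$, put $w^t=Z_{\pi^t}/\epsilon$. Let $\tilde\pi^t(x)$ minimize (9) for $\mathcal A(x)$ and $\xi^{w^t}(x)$, and set $\pi^{t+1}=(1-\tau)\pi^t+\tau\tilde\pi^t$. By (4), $\tilde\pi^t$ minimizes $G(\pi)+\langle w^t,Z_\pi\rangle$. Convexity then shows that $\Delta_t=J(\pi^t)-\inf J$ satisfies
$$\Delta_{t+1}\le(1-\tau)\Delta_t+\frac{\tau^2}{2\epsilon}\|Z_{\tilde\pi^t}-Z_{\pi^t}\|^2 .$$
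By (4), (5) and (10), $\langle Z_{\tilde\pi^t},w\rangle\le C_\epsilon\int(a+g_{w^t})g_w\,d\mu$, whence $\|Z_{\tilde\pi^t}\|\le C_\epsilon(\omega+\|Z_{\pi^t}\|)$. Moreover, $\|Z_{\pi^t}\|^2\le2J(\pi^t)\le C\omega^2+2\Delta_t$. Thus
$$\Delta_{t+1}\le(1-\tau)\Delta_t+C_\epsilon\tau^2(\omega^2+\Delta_t).$$
Choose $\tau\in(0,1)$ with $C_\epsilon\tau\le\epsilon/4$. Since $\Delta_0\le C\omega^2$, we have $\Delta_{t_*}\le\epsilon\omega^2$ for some $t_*\le C_\epsilon$. Neither $\tau$ nor $t_*$ depends on $c$, $\rho$ or $\delta$. By (8),
$$|R(\rho)-[c_k]_{\pi^{t_*}}|\le C\sqrt\epsilon\,\omega^2.\tag{11}$$

**Step 5: Complexity of the iterates.** We may assume that $\|b\|_2=1$ and that all $b_i\ne0$. For a symmetric set $\mathcal K\subset[-1,1]^n$ put $\mathfrak r(\mathcal K)=E\sup_{u\in\mathcal K}\sum_i\sigma_ib_iu_i$.

Let $\mathcal F$ be a finite family of $n$-tuples $(f_i)$ of $\ell$-Lipschitz functions $\mathbb R^{j}\to[-1,1]$. Let $\mathcal K'$ be the closed convex symmetric hull of $\mathcal K$ and all vectors $(f_i(u_i^1,\dots,u_i^j))_i$ with $(f_i)\in\mathcal F$ and $u^1,\dots,u^j\in\mathcal K$. Then
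$$\mathfrak r(\mathcal K')\le(1+\sqrt2\,\ell j)\,\mathfrak r(\mathcal K)+\sqrt{2\log(2|\mathcal F|+1)}.\tag{12}$$
To see this, recall the contraction inequality of Maurer (2016). For $\ell$-Lipschitz $f_i$, any bounded set of arrays $(u_i^l)$ and independent signs $\sigma_{il}$, it states that
$$E\sup_u\sum_i\sigma_if_i(u_i^1,\dots,u_i^j)\le\sqrt2\,\ell\,E\sup_u\sum_{i,l}\sigma_{il}u_i^l .$$
Apply it to $\pm b_if_i(\cdot/b_i)$ for each tuple. Each of the resulting suprema has bounded differences $2|b_i|$, so it is sub-Gaussian about its mean with variance proxy one. The maximal inequality for sub-Gaussian variables gives (12).

Now run the iteration for all $n$ costs and put $v_k^t(x)=(r_k\pi^t_{i,k}(x))_{i\le n}\in\mathbb R^n$. Let $\Lambda$ denote quantities bounded by $C_\epsilon L^{C_\epsilon}$. We prove the following by induction on $t\le t_*$.

*There is a closed convex symmetric set $\mathcal K_t\subset[-1,1]^n$, independent of $\rho$, with $\mathfrak r(\mathcal K_t)\le\Lambda$. For each $\rho$ there is a function $e_t$ with $a\le e_t\le\Lambda$ and $\|e_t\|_{L^2(\mu)}\le\Lambda\omega$ such that*
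$$v_k^t(x)\in e_t(x)\mathcal K_t,\qquad v_k^t(x)=0\ \text{ if }r_k>e_t(x).\tag{13}$$

For $t=0$ take $e_0=2a$, and let $\mathcal K_0$ consist of the constant vectors in $[-1,1]^n$. Suppose that the statement holds at $t$. For $k\in\mathcal A(x)$,
$$\big(\xi_k^{w_i^t}(x)\big)_i=\frac1\epsilon\int_B\int\sum_{l\in\mathcal A(x')}\Gamma_k(x,\zeta)\cdot\Gamma_l(x',\zeta)\,v^t_l(x')\,d\mu(x')\,d\zeta .$$
The coefficients do not depend on $i$. By (7) and convexity, this vector lies in $e'(x)\mathcal K_t$, where $e'=C_\epsilon L\,\bar\Gamma*\bar\Gamma*(e_t1_D)$. Young's inequality gives $e'\le\Lambda$ and $\|e'\|_{L^2(\mu)}\le\Lambda\omega$.

Round $e_t(x)+e'(x)$ up to the nearest $\lambda(x)\in\{\delta,2\delta,4\delta,\dots\}$. By (10), there is $C_\epsilon'\ge1$ such that all moves used by any $\tilde\pi_i^t(x)$ have scale at most $e_{t+1}(x):=C'_\epsilon\lambda(x)$. Consequently, $(r_k\tilde\pi^t_{i,k}(x))_i/e_{t+1}(x)$ is obtained by applying the functions
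$$f_i(u)=\min\{1,\ V^{\mathcal A}_{i,k}(\lambda u)/(C'_\epsilon\lambda)\},\qquad\mathcal A=\mathcal A(x),\quad\lambda=\lambda(x),$$
to at most $C_\epsilon L$ vectors from $\mathcal K_t$. These functions are $(2\epsilon)^{-1}$-Lipschitz and are determined by the triple $(\mathcal A,k,\lambda)$. As $\rho$ and $x$ vary, $\mathcal A$ is a list of at most $C_\epsilon L$ out of $C_\epsilon\delta^{-d}$ moves, and $\lambda$ takes at most $C_\epsilon L$ values. There are thus at most $\exp(C_\epsilon L^2)$ triples. Take for $\mathcal K_{t+1}$ the hull in (12). By convexity (13) holds at $t+1$, which completes the induction.

Finally,
$$\big([c_{i,k}]_{\pi_i^{t_*}}\big)_i=\int\sum_{k\in\mathcal A(x)}r_k\Big(\frac{c_{i,k}}{r_k^2}\,v^{t_*}_{i,k}(x)\Big)_i\,d\mu(x),\qquad0\le\frac{c_{i,k}}{r_k^2}\le16\beta .$$
Apply (12) once more, to the multiplications by $c_{i,k}/(16\beta r_k^2)$, indexed by the moves and truncated to $[-1,1]$. This gives a set $\mathcal K'$, independent of $\rho$, with $\mathfrak r(\mathcal K')\le\Lambda$. By both parts of (13), the displayed vector belongs to $C_\epsilon L\|e_{t_*}\|^2_{L^2(\mu)}\mathcal K'\subset\Lambda\omega^2\mathcal K'$. Together with (11), this proves the lemma. ∎

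### 5.3 Proofs of Theorems 1 and 2

Write $P_n$ for the sample average and $P$ for the expectation.

**Lemma 3.** *Let $N=N_n\to\infty$, and let real weights $b_n(X)$ satisfy*
$$E(|b_n|\mid\nu)\le w(\nu),\qquad E(b_n^2\mid\nu)\le(n/N)\,w(\nu),\qquad Ew<\infty.$$
*Assume (BL) and $E(w\beta_\nu^2)<\infty$, or alternatively (AD). Then, simultaneously for all $\rho\in\Omega$,*
$$|(P_n-P)\,b_nH_\nu(\rho)|\le\Delta_nW+\Delta_n'(W^2+N^{-1}),$$
*where $E\Delta_n=O(N^{-1/2})$ and $E\Delta_n'\to0$.*

*Proof.* Under (AD), identify measures with points of the Hilbert space. Then $H_\nu(\rho)=W^2-2\langle\rho-\mu,\nu-\mu\rangle$, and we take $\Delta_n=2\|(P_n-P)b_n(\nu-\mu)\|$ and $\Delta_n'=|(P_n-P)b_n|$.

Under (BL), use (1) and take
$$\Delta_n=\sup_{z\in M}|(P_n-P)b_n\nabla\chi_\nu(z)|,\qquad\Delta_n'=\sup_\rho\frac{|(P_n-P)b_nR_\nu(\rho)|}{W^2+N^{-1}} .$$
The field $\nabla\chi_\nu=2(\mathrm{id}-T_\nu)$ is bounded and Lipschitz on $M$, with constants at most $C(1+\beta_\nu)$. Symmetrization and Dudley's bound for the index set $M\subset\mathbb R^d$ give
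$$E\Delta_n\le C\big[n^{-1}E\{b_n^2(1+\beta_\nu)^2\}\big]^{1/2}=O(N^{-1/2}).$$

For $\Delta_n'$, the responses outside a set $\mathcal E$ contribute at most $2E(w\beta_\nu1_{\mathcal E^c})$ in expectation. This is arbitrarily small for $\mathcal E=\{\alpha_\nu\ge1/k,\ \beta_\nu\le k\}$ with $k$ large. In case (a), symmetrization and Lemma 2 with $\delta=N^{-1/2}$ bound the contribution of $\mathcal E$ by
$$C\sqrt\epsilon\,Ew+C_\epsilon(1+\log N)^{C_\epsilon}(Ew/N)^{1/2}.$$
Let $n\to\infty$, then $\epsilon\to0$, then $k\to\infty$.

In case (b), the Hessian $\nabla^2\varphi_\nu$ has a tight law in the separable Banach space of continuous matrix functions on $M$. We may therefore also require that it lies in a compact set on $\mathcal E$. Choose a finite $\epsilon/k$-net of these Hessians. Two Hessians within this distance have costs with $|c-c'|\le\epsilon c$, hence $|R-R'|\le\epsilon kW^2$. Replacing each response by its net point bounds the contribution of $\mathcal E$ by $2\epsilon kEw+O(N^{-1/2})$, and we conclude as before. ∎

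*Proof of Theorems 1 and 2.* Under (AD), condition (QG) holds with $\kappa=1$, because $\mu$ is the projection of $E(\bar s\nu)$ onto a closed convex set.

In both models $\hat s_i=\hat a^\top B_n(X_i)$ for a vector $B_n$ of fixed length. We verify below that its components satisfy the conditions of Lemma 3 for some $N\le n$, and that for bounded deterministic vectors $a_n$,
$$\hat a-a_n=O_p(N^{-1/2}),\qquad|a_n^\top PB_nH_\nu(\rho)-\{F(\rho)-F(\mu)\}|\le\eta_nW.\tag{14}$$
Granting this, write
$$\hat F(\rho)-\hat F(\mu)=a_n^\top PB_nH_\nu+(\hat a-a_n)^\top PB_nH_\nu+\hat a^\top(P_n-P)B_nH_\nu .$$
At $\rho=\hat\mu$ the left side is at most $1/n$. By (QG), (14), Lemma 3 and $|H_\nu|\le2W$,
$$\kappa W^2\le\{\eta_n+O_p(N^{-1/2})\}W+o_p(1)(W^2+N^{-1})+n^{-1}.$$
Hence $W_2^2(\hat\mu,\mu)=O_p(\eta_n^2+N^{-1})$.

For the global fit, take $B_n=B=(1,X^\top)^\top$, $N=n$ and $w=E(1+|X|^2\mid\nu)$. Here $\hat a=(P_nBB^\top)^{-1}(1,x^\top)^\top$, and $a_n$ is its population version. The fourth moment condition gives (14) with $\eta_n=0$. This proves Theorem 1.

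For the local fit, take $B_n=K_h(X-x)\Psi((X-x)/h)$ and $N=nh^q$. By (CD) and (KN), Lemma 3 applies with constant $w$, and $\hat A_h-A_h=O_p(N^{-1/2})$ for $A_h=E\hat A_h$. Moreover, $A_h$ tends to the positive definite matrix $g(x)\int_{\mathcal C}K\Psi\Psi^\top$. The first part of (14) follows with $a_n=A_h^{-1}e_1$.

The weight $s_h=a_n^\top B_n$ satisfies $\int s_h\,Q\,g=Q(x)$ for every polynomial $Q$ of degree less than $m$. Let $Q_\nu$ be the Taylor polynomial of $g_\nu/g$ at $x$ of degree $m-1$. Its coefficients are bounded uniformly in $\nu$, and
$$|g_\nu(z)-Q_\nu(z)g(z)|\le C|z-x|^m,\qquad z\in\mathcal X .$$
This is Taylor's theorem for $|z-x|\le1$, and follows from boundedness of $g_\nu$ and $g$ otherwise. By (KN), $\int s_hg_\nu=g_\nu(x)/g(x)+O(h^m)$, uniformly in $\nu$. Multiplying by $H_\nu(\rho)$ and averaging gives (14) with $\eta_n=Ch^m$. This proves Theorem 2. ∎

### 5.4 Proof of Theorem 3

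Now $\mu$ is uniform on $[0,1]^d$, $M=[-1,2]^d$, and constants may depend on $d$. The construction uses the decoding of Reed–Muller codes along lines. The link between such codes and failures of uniform convergence is due to Briët, Dvir and Gopi (2019). The thin box in Step 3 is a quantitative instance of the limit studied by Carlier, Galichon and Santambrogio (2010).

**Lemma 4.** *Let $A=2\lceil250/(1-\gamma)\rceil+125$ and $d\ge4$. For every large prime $p$ there are a set $\Theta$ with $|\Theta|\ge cp^{d-3}$ and measures $\nu_{\theta,\pm}$, $\theta\in\Theta$, with the following properties. They satisfy (BL) with smooth maps which, together with their inverses, are $\gamma$-Hölder with a constant independent of $p$. For every $\sigma\in\{\pm1\}^\Theta$ there is $\rho\in\mathcal W_2(M)$ such that*
$$W_2^2(\rho,\mu)\le p^{-A},\qquad\sigma_\theta\{H_{\nu_{\theta,+}}(\rho)-H_{\nu_{\theta,-}}(\rho)\}\ge c\,p^{1-A}\quad\text{for all }\theta\in\Theta.$$

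*Proof.* Put $\epsilon=p^{-4}$, $\eta=p^{-13}$, $\lambda=p^{-43}$ and $d_0=d-2$.

**Step 1: Measures on an interval.** For $u\in[0,1/2]$, let $\omega_u$ be the uniform law on $[0,1]$ with a fraction $u$ of the mass of $[0,\eta]$ moved to $0$. This law is affine in $u$, and $W_2^2(\omega_u,\omega_0)\le\eta^3$. On $[0,\eta]$ its quantile function is $v\mapsto(v-u\eta)_+/(1-u)$.

Let $G(s)=c_0\epsilon^3\sin^3(4\pi s/\epsilon)$, with an absolute constant $c_0>0$ such that $|G'''|\le1$. The functions $G,G',G''$ vanish at $0$ and $1$. Let $\tau_\pm$ be the laws on $[0,1]$ with quantile functions $v/\eta\mp G''(v/\eta)$ for $v\le\eta$, and $1$ for $v>\eta$. For $\Delta(u)=W_2^2(\omega_u,\tau_+)-W_2^2(\omega_u,\tau_-)$, the quantile formula and $\int_u^1(s-u)G''(s)\,ds=G(u)$ give
$$\Delta(u)-\Delta(0)=4\eta^2G(u)/(1-u).\tag{15}$$

**Step 2: Encoding the signs.** The homogeneous polynomials of degree $p-1$ on $\mathbb F_p^{d_0}$ form a space of functions of dimension $\binom{p+d_0-2}{d_0-1}\ge cp^{d-3}$. There is thus a set $\Theta\subset\{0,\dots,p-1\}^{d_0}$ of this size on which they take arbitrary values. Given $\sigma$, choose such a polynomial $f$ with $f(\theta)\equiv-\sigma_\theta\lfloor p/4\rfloor$ for $\theta\in\Theta$. Regard $f$ as a function $\mathbb Z^{d_0}\to\{0,\dots,p-1\}$. The sum $\sum_{j\in\mathbb F_p}j^l$ is $0$ for $0\le l<p-1$ and $-1$ for $l=p-1$. Therefore
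$$\sum_{j=0}^{p-1}f(z+j\theta)\equiv\sigma_\theta\lfloor p/4\rfloor\pmod p,\qquad z\in\mathbb Z^{d_0}.\tag{16}$$

On the cube $Q=[0,1]^{d_0}\times[0,1]$, set $u(y,t)=f(\lfloor p^3y\rfloor)/(2p)$ if $t\in[j/p,j/p+\epsilon]$ for some $j\in\{0,\dots,p-1\}$, and $u(y,t)=0$ otherwise.

Fix $\theta$ and put $\xi(y,t)=p^3y-pt\theta$. Partition $Q$ into the tubes $V_z=\{\lfloor\xi\rfloor=z\}$, and let $\bar u_z$ be the mean of $u$ on $V_z$. Each $y$-coordinate varies by at most $2/p$ along a tube, so the tubes cut by the lateral boundary of $Q$ have total volume $O(1/p)$. On any other tube, $(\xi-z,t)$ is uniform on the unit cube. For $t\in[j/p,j/p+\epsilon]$, we then have $\lfloor p^3y\rfloor=z+j\theta$ outside a fraction $d_0p^2\epsilon$ of the cross-section. Hence
$$\bar u_z=\frac{\epsilon}{2p}\Big\{\sum_jf(z+j\theta)+O(1)\Big\}.$$
By (16), these tubes have $G(\bar u_z)=c_0\epsilon^3(\sigma_\theta+o(1))$ and $\bar u_z=o(1)$ as $p\to\infty$. From (15), uniformly in $\theta$ and $\sigma$,
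$$\sum_z|V_z|\{\Delta(\bar u_z)-\Delta(0)\}=4c_0p^{-38}(\sigma_\theta+o(1)).\tag{17}$$

**Step 3: Transport in a thin box.** Define $\rho^\circ$ on $Q\times[0,\lambda]$ by drawing $(y,t)$ uniformly, and then the height divided by $\lambda$ from $\omega_{u(y,t)}$. For $u\equiv0$ this is the uniform law $\mu^\circ$. We have $W_2^2(\rho^\circ,\mu^\circ)\le\lambda^2\eta^3=p^{-125}$.

The convex function
$$\psi(y,t)=p^{-7}\sum_{l=1}^{d_0}\int_0^{\xi_l(y,t)}\lfloor s\rfloor\,ds+\frac12\Big(t+\sum_ly_l\Big)$$
agrees on $V_z$ with an affine function $\psi_z$. The gradients $\nabla\psi_z$ are distinct and, for large $p$, lie in $Q$. Let $\nu^\circ_{\theta,\pm}$ be the product of $\sum_z|V_z|\delta_{\nabla\psi_z}$ with the law $\tau_\pm$ scaled by $\lambda$. With $C_\theta=\int_Q|\nabla\psi-\mathrm{id}|^2$, we claim that
$$W_2^2(\rho^\circ,\nu^\circ_{\theta,\pm})=C_\theta+\lambda^2\Big\{\sum_z|V_z|W_2^2(\omega_{\bar u_z},\tau_\pm)+O(p^{-39})\Big\}.\tag{18}$$

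For the upper bound, send each tube to its own atom and couple the heights optimally within the tube.

For the lower bound, take an optimal coupling, with source base point $\zeta\in Q$ and target index $z$. Its cost in the base coordinates is $C_\theta+2E(\psi-\psi_z)(\zeta)$, so the upper bound implies $2E(\psi-\psi_z)(\zeta)\le\lambda^2$. If $\zeta\notin V_z$, then $(\psi-\psi_z)(\zeta)\ge p^{-7}\min_l\mathrm{dist}(\xi_l(\zeta),\mathbb Z)$. Each $\xi_l$ is uniform modulo one, so Markov's inequality gives
$$P(\zeta\notin V_z)\le2d_0p^{-39}+\lambda^2p^{46}=O(p^{-39}).$$
Given $z$, the rescaled source height therefore has a law whose total variation distance from $\omega_{\bar u_z}$ is $O(p^{-39})$ on average. The rescaled target height has law $\tau_\pm$. Since $W_2^2$ on $[0,1]$ is Lipschitz in total variation, (18) follows.

Formula (18) also holds for $\mu^\circ$, with $\bar u_z=0$. Define $H^\circ_{\theta,\pm}=W_2^2(\rho^\circ,\nu^\circ_{\theta,\pm})-W_2^2(\mu^\circ,\nu^\circ_{\theta,\pm})$. Then (17) gives
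$$H^\circ_{\theta,+}-H^\circ_{\theta,-}=4c_0p^{-124}(\sigma_\theta+o(1)).\tag{19}$$

**Step 4: Tiling and smoothing.** Put $\varsigma=p^{-250}$ and $\ell=p^{-\lceil250/(1-\gamma)\rceil}$. Shrink the box by the factor $\ell$ and tile $\mathbb R^d$ by successive reflections in its faces. Replace each measure on the box by the average of its copies in $[0,1]^d$. This turns $\mu^\circ$ into $\mu$, and turns $\rho^\circ$ into a measure $\rho$.

This operation multiplies all Wasserstein distances by exactly $\ell$. Indeed, couplings can be copied to each cell, and the map that folds all cells onto one is 1-Lipschitz. In particular, $W_2^2(\rho,\mu)\le\ell^2p^{-125}=p^{-A}$.

Let $T^0$ consist of the copies of the optimal map from $\mu^\circ$ to $\nu^\circ_{\theta,\pm}$. By the same argument it is optimal for Lebesgue measure on $[-2,3]^d$. It is thus the gradient of a convex function there, and $|T^0-\mathrm{id}|\le C\ell$. For a smooth symmetric mollifier $\phi$ at scale $\varsigma\ell$, define on $M$
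$$T=\varsigma\,\mathrm{id}+(1-\varsigma)\,T^0*\phi,\qquad\nu_{\theta,\pm}=T_\#\mu .$$
The map $T$ is a smooth gradient with $\varsigma I\le\nabla T\le C\varsigma^{-1}I$ and $|T-\mathrm{id}|\le C\ell$. Both $T$ and $T^{-1}$ therefore have modulus of continuity at most $r+C\min(r/\varsigma,\ell)$. For bounded $r$ this is at most $Cr^\gamma$, because $\ell^{1-\gamma}\le\varsigma$.

As a bounded gradient of a convex function, $T^0$ has total variation at most $C$ on $M$. Hence $\|T^0*\phi-T^0\|_{L^1(\mu)}\le C\varsigma\ell$. Together with the uniform bound $C\ell$, this gives $\|T-T^0\|_{L^2(\mu)}\le C\ell\sqrt\varsigma$. All distances involved are $O(\ell)$, so smoothing changes their squares by $O(\ell^2p^{-125})$. The lemma follows from (19) multiplied by $\ell^2$. ∎

*Proof of Theorem 3.* Take $d>2A+4$ with $b(d-3)>2A$. Put $\pi_1=1/4$. Recursively, choose a large prime $p_j\ge j/\pi_j$, let $\Theta_j$ be given by Lemma 4, and set
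$$n_j=|\Theta_j|/\pi_j,\qquad\pi_{j+1}=2^{-j}/n_j .$$
Then $\pi_{j+1}\le\pi_j/2$ and $\sum_j\pi_j\le1/2$.

With probability $1/2$, let $(X,\nu)=(2,\mu)$. Otherwise let $X$ be a uniform sign, and draw $\nu$ independently as follows. With conditional probability $2\pi_j$ it is of *level* $j$, meaning that it is the measure of Lemma 4 for $p_j$ with a uniform label in $\Theta_j\times\{+,-\}$. With the remaining probability it equals $\mu$.

Here $EX=1$ and $\mathrm{Var}(X)=3/2$, so $s_G(X,5/2)=X$. The terms with $X=\pm1$ cancel in $F_G$, and statements 1 and 2 follow.

Consider $n=n_j$ and $p=p_j$, and let $j\to\infty$. No level above $j$ is observed, with probability at least $1-2^{1-j}$. Two further contributions to $\hat F(\rho)-\hat F(\mu)$ are negligible, uniformly in $\rho$.

- Replacing $\hat s_i$ by $X_i$ causes an error $O_p(n^{-1/2})$.
- The levels below $j$ have at most $n_{j-1}\le p$ labels in total. Summing the signs $X_i$ within each label shows that they contribute $O_p(\sqrt{p/n})$.

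Both are $o_p(p^{-A})$, since $n\ge cp^{d-3}$. The observations with $\nu_i=\mu$ contribute at most $2W^2$.

Let $Z_{\theta,\pm}$ be the sum of the $X_i$ of level $j$ with label $(\theta,\pm)$, and abbreviate $H_{\theta,\pm}=H_{\nu_{\theta,\pm}}(\rho)$. Level $j$ contributes
$$\frac1{2n}\sum_\theta(Z_{\theta,+}-Z_{\theta,-})(H_{\theta,+}-H_{\theta,-})+\frac1{2n}\sum_\theta(Z_{\theta,+}+Z_{\theta,-})(H_{\theta,+}+H_{\theta,-}).$$
Choose $\rho$ by Lemma 4 as a function of the differences $Z_{\theta,+}-Z_{\theta,-}$, with $\sigma_\theta$ of the opposite sign. Reversing both $X_i$ and the sign in the label, for all observations of level $j$, preserves the law of the sample. It preserves these differences and negates the sums $Z_{\theta,+}+Z_{\theta,-}$. The second term is therefore nonpositive with probability at least $1/2$.

The number of $\theta\in\Theta_j$ observed exactly once has mean at least $|\Theta_j|/e$. By the Efron–Stein inequality, its variance is at most $2n=o(|\Theta_j|^2)$. With probability tending to one, the first term is thus at most $-c\pi_jp^{1-A}/6\le-cjp^{-A}/6$.

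Altogether, $\hat F(\hat\mu_G(x))-\hat F(\mu)\le-p^{-A}$ with probability at least $1/2-o(1)$. With probability tending to one all $|\hat s_i|\le3$, and then $\hat F$ is $C$-Lipschitz in $W_2$. On the intersection of these events,
$$W_2^2(\hat\mu_G(x),\mu)\ge cp^{-2A}\ge c'n^{-2A/(d-3)},$$
which exceeds $n^{-b}$ for large $j$. ∎

## 6. Concluding Remarks

Global and local polynomial Fréchet regression retain their Euclidean convergence rates in the curved space of multivariate distributions, with no change to the estimates and no limit on their negative weights. Theorem 3 shows that this depends on Lipschitz control of the optimal maps, even when the population objective is as well behaved as possible.

The results are pointwise in $x$, their constants depend on $d$, and they do not address computation of the fit. Condition (BL) involves the unknown target, and (QG) remains an assumption outside the range of Proposition 1. The counterexample needs a large dimension, so weaker conditions may suffice for bivariate responses. We also do not know whether the alternatives (a) and (b) can both be omitted.
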